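\documentclass[11pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\KL}{KL}

\title{\textbf{The Finite-Level Witsenhausen Program:\\
Exact Asymptotics at High Resolution and in High Dimension}}
\author{Claude}
\date{Autonomous unpublished manuscript}

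\begin{document}
\maketitle

\begin{abstract}
\noindent
Let \(J_n^\star\) be the optimal cost in Witsenhausen's counterexample when
the controlled state may take only \(n\) values. It is known that
\(J_n^\star\) decreases to the unrestricted optimum \(J^\star\). We find its
exact behaviour in the two classical regimes of quantization theory. First,
fix the dimension \(d\), the control penalty \(k>0\), and a prior with a
density and a finite moment of some order above two. Then
\(n^{2/d}(J_n^\star-J^\star)\) has a positive finite limit, given by an
integral of the Jacobian determinant of an optimal controller. The
finite-level minimizers accumulate only at the optimal laws for which this
integral is smallest, and we identify the limiting distribution of their
levels. No uniqueness, continuity or second-order stability of the optimal
controller is assumed. Second, for the prior \(\mathcal N(0,\sigma^2I_d)\) and
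\(n=\lfloor e^{dR}\rfloor\), we show that \(J_n^\star/d\) converges as
\(d\to\infty\) to an explicit minimum over two real variables. That minimum is
also a lower bound on \(J_n^\star/d\) in every finite dimension.
\end{abstract}

\noindent\textbf{Keywords:} Witsenhausen counterexample; optimal transport;
optimal quantization; Zador's theorem; rate--distortion theory.

\smallskip
\noindent\textbf{MSC 2020:} 93E20, 49Q22, 94A34.

\section{Introduction}

In a decentralized system, an action changes both the state and what other
agents can learn about it. Witsenhausen's counterexample~\cite{Wit} is the
smallest model of this effect. One controller pays to move a Gaussian state,
and a second must estimate the result through noise. An optimal first
controller that is not affine has no closed form~\cite{ET}, so the accuracy of
finite approximations is a basic question.

Wu and Verd\'u~\cite{WV} wrote the problem as a minimization over the law
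\(Q\) of the controlled state:
\begin{equation}\label{eq:var}
J^\star=\inf_Q J(Q),\qquad J(Q):=k^2W_2^2(P,Q)+\mmse(Q).
\end{equation}
Zhu~\cite{Zhu} studied the restriction of~\eqref{eq:var} to laws with at most
\(n\) atoms, viewing it as a quantizer regularized by the estimation cost. The
convergence theorem at the centre of that paper
\cite[Proposition~4.1 and \S\S5--6]{Zhu} says that the restricted values
\(J_n^\star\) decrease to \(J^\star\), and that limit points of restricted
minimizers solve~\eqref{eq:var}. It gives no rate. It also leaves open which
solutions are reached and where the levels go. We sharpen the theorem in all
three respects.

\paragraph{Contributions.}
\begin{itemize}
\item \emph{Exact rate and constant.} For every prior on \(\R^d\) with a
density and a finite moment of order \(2+\delta\), we prove
\(J_n^\star-J^\star\sim\cC^\star n^{-2/d}\) with \(0<\cC^\star<\infty\)
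(Theorem~\ref{thm:A}). For a scalar prior with density \(p\),
\[
\lim_{n\to\infty}n^2(J_n^\star-J^\star)
=\frac{k^2}{12}\,\min_{f\ \mathrm{optimal}}
\Bigl(\int\bigl(p(x)f'(x)\bigr)^{1/3}dx\Bigr)^3,
\]
where \(f'\) is the almost-everywhere derivative of the first controller.
\item \emph{Behaviour of the minimizers.} Under the same hypotheses we obtain
a selection rule for the limit points and the limiting distribution of the
levels. We also show that one unquantized best response removes the leading
error term.
\item \emph{Exact value at a fixed rate.} For isotropic Gaussian priors we
give an explicit lower bound on \(J_n^\star/d\) for all \(n\) and \(d\). It is
attained in the limit \(d\to\infty\) with \(n=\lfloor e^{dR}\rfloor\), for all
\(k,\sigma>0\) and \(R\ge0\) (Theorem~\ref{thm:B}).
\end{itemize}

\paragraph{Organization.}
The rest of this section fixes notation and states the results.
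Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:char}
compares the continuous and finite-level programs through best responses.
Sections~\ref{sec:high} and~\ref{sec:vector} prove the two theorems, and
Section~\ref{sec:concl} concludes.

\subsection{Formulation of the Problem}

Let \(X\sim P\) and \(N\sim\gamma:=\mathcal N(0,I_d)\) be independent, and let
\(k>0\). The cost of a pair of measurable maps \(f,g:\R^d\to\R^d\) is
\[
J(f,g)=k^2\,\E|f(X)-X|^2+\E|f(X)-g(f(X)+N)|^2 .
\]
Let \(\phi\) be the density of \(\gamma\). For a law \(Q\) with finite second
moment, put
\[
m_Q(z)=\frac{\int y\,\phi(z-y)\,dQ(y)}{\int\phi(z-y)\,dQ(y)},\qquad
\Psi_Q(y)=\E|y-m_Q(y+N)|^2,\qquad \mmse(Q)=\int\Psi_Q\,dQ .
\]
Thus \(m_Q\) is the best second controller when \(f(X)\sim Q\). The infimum
in~\eqref{eq:var} runs over all such laws, and \(W_2\) is the quadratic
Wasserstein distance. We write \(\cM\) for the set of minimizers, and
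\(Q_n^\star\) for an arbitrary minimizer among laws with at most \(n\) atoms,
so that \(J_n^\star=J(Q_n^\star)\). Minimizers exist by Lemma~\ref{lem:cont}.
The atoms of \(Q_n^\star\) are its \emph{levels}, and \(S_n\) is the set of
levels.

\begin{assumption}\label{as}
The prior \(P\) has a density \(p\), and
\(M:=(\E|X|^{2+\delta})^{1/(2+\delta)}<\infty\) for some \(\delta>0\).
\end{assumption}

\subsection{Notation and Imported Facts}

Logarithms are natural. We put \(\kappa=1+2/d\),
\(\|p\|_a=(\int p^a)^{1/a}\), and \(|x|_A^2=x^\top Ax\). We use four standard
results.

\begin{fact}[Brenier \cite{Bre}]\label{f:bre}
If \(P\) has a density and \(P,Q\) have finite second moments, there is a map
\(f\) with \(f_\#P=Q\) and \(\E|f(X)-X|^2=W_2^2(P,Q)\).
\end{fact}

Hence \(J^\star=\inf J(f,g)\), and \(J_n^\star\) is the same infimum over maps
\(f\) with at most \(n\) values.

\begin{fact}[Zador's theorem {\cite[Theorem~6.2]{GL}}]\label{f:zador}
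There is a constant \(q_d\in(0,\infty)\), with \(q_1=1/12\), such that for
every compact set \(K\), density \(p\) and positive definite matrix \(A\),
\[
\lim_{m\to\infty}m^{2/d}\inf_{|F|\le m}\int_K\min_{z\in F}|x-z|_A^2\,p(x)\,dx
=q_d(\det A)^{1/d}\Bigl(\int_Kp^{d/(d+2)}\Bigr)^{\kappa}.
\]
\end{fact}

The case of general \(A\) follows from \(A=I_d\) by a linear change of variables.

\begin{fact}[Talagrand \cite{Tal}]\label{f:tal}
Every law \(\mu\) on \(\R^d\) satisfies
\(W_2^2(\mu,\gamma)\le2\KL(\mu\|\gamma)\), where \(\KL\) is relative entropy.
\end{fact}

\begin{fact}[Gaussian coding theorems {\cite[Chapters~9--10]{CT}}]\label{f:sh}
Let \(G\sim\gamma\), let \(a,w>0\), and let \(I(\cdot\,;\cdot)\) denote mutual
information.
\begin{enumerate}
\item[(a)] For every \(Z\), \(\E|G-\E[G\mid Z]|^2\ge d\,e^{-2I(G;Z)/d}\).
\item[(b)] If \(Y\) is independent of \(G\), then
\(I(Y;Y+wG)\le\frac d2\log\bigl(1+\E|Y|^2/(dw^2)\bigr)\).
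\item[(c)] Let \(U_1,\dots,U_m\sim\gamma\) and \(G\) be independent, with
\(m\le e^{dR_1}\) for a fixed \(R_1<\frac12\log(1+a^2/w^2)\). With probability
tending to one as \(d\to\infty\), the point among the \(aU_i\) nearest to
\(aU_1+wG\) is \(aU_1\).
\end{enumerate}
\end{fact}

\subsection{Main Results}

For \(Q\in\cM\), let \(f_Q\) be the optimal first controller with law \(Q\).
It may have jumps. We show in Section~\ref{sec:char} that it is nevertheless
smooth, with positive definite Jacobian \(Df_Q\), on an open set of full
measure. Define
\begin{equation}\label{eq:omega}
\omega_Q(dx)=p(x)^{\frac d{d+2}}\bigl(\det Df_Q(x)\bigr)^{\frac1{d+2}}dx,
\qquad \cC(Q)=k^2q_d\,\omega_Q(\R^d)^{\kappa}.
\end{equation}

\begin{theorem}[High resolution]\label{thm:A}
Let \(d\ge1\) and \(k>0\), and let \(P\) satisfy Assumption~\ref{as}.
\begin{enumerate}
\item[(i)] The minimum \(\cC^\star:=\min_{Q\in\cM}\cC(Q)\) exists, lies in
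\((0,\infty)\), and
\[
\lim_{n\to\infty}n^{2/d}\,(J_n^\star-J^\star)=\cC^\star .
\]
\item[(ii)] The sequence \((Q_n^\star)\) is tight. If a subsequence converges
weakly to \(Q\), then \(Q\in\cM\) and \(\cC(Q)=\cC^\star\). Along that
subsequence, \(\frac1n\sum_{y\in S_n}\delta_y\) converges weakly to
\((f_Q)_\#\omega_Q/\omega_Q(\R^d)\).
\item[(iii)] \(\min_fJ(f,m_{Q_n^\star})=J^\star+o(n^{-2/d})\).
\item[(iv)] For every \(n\ge1\),
\(J_{n+1}^\star<J_n^\star\le J^\star+Ck^2M^2n^{-2/d}\), where \(C\) depends
only on \(d\) and \(\delta\). In particular \(|S_n|=n\).
\item[(v)] If \(d=1\), then \(J_n^\star-J_{n+1}^\star\sim2\cC^\star n^{-3}\).
\end{enumerate}
\end{theorem}

So the least number of levels that achieves a small accuracy \(\eta\) is
asymptotic to \((\cC^\star/\eta)^{d/2}\). By (iv), the plateau in the computed
values of \cite[Example~5.1]{Zhu} does not occur for the exact values.
Proposition~\ref{prop:size} gives an explicit lower bound on \(\cC^\star\) and
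evaluates it in two Gaussian regimes.

In high dimension the relevant level counts are exponential in \(d\). For
\(0\le R<\infty\), put \(\eps=e^{-2R}\) and
\begin{equation}\label{eq:JR}
\cJ(R)=\min_{\substack{\eps\le\beta\le1\\ t\ge0}}
\Biggl\{k^2\Biggl[\sigma^2\eps
+(1-\beta)\biggl(\sqrt{\frac{1+t^2}{\beta}}-\sigma\biggr)_+^2
+\bigl(t-\sigma\sqrt{\beta-\eps}\bigr)^2\Biggr]+\frac{t^2}{1+t^2}\Biggr\}.
\end{equation}

\begin{theorem}[Fixed rate]\label{thm:B}
Let \(P=\mathcal N(0,\sigma^2I_d)\), with \(k,\sigma>0\) and \(0\le R<\infty\).
Then \(J_n^\star\ge d\,\cJ(R)\) for every \(d\ge1\) and every \(n\le e^{dR}\).
Moreover,
\[
\lim_{d\to\infty}\frac1d\,J^\star_{\lfloor e^{dR}\rfloor}=\cJ(R).
\]
\end{theorem}

The first term of~\eqref{eq:JR} is \(k^2\) times Shannon's distortion--rate
function. The other terms can vanish together if and only if
\(R\le\max\{0,\log\sigma\}\). Up to that rate, estimation therefore costs
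nothing in the limit. Above it, the program is strictly more expensive than
ordinary quantization.

\section{Related Work}\label{sec:related}

\paragraph{The counterexample and its optimizers.}
In the scalar case, Wu and Verd\'u~\cite{WV} showed that an optimal first
controller has an analytic left inverse. Lemma~\ref{lem:reg} carries this idea
to \(\R^d\). Lu and Li~\cite{LL} determined when affine control is optimal in
the scalar Gaussian problem. Quartz, Shevchenko, De Sterck and Liu~\cite{QSDL}
enclosed \(J^\star\) to within \(0.01\%\) at \(k=1/5\), \(\sigma=5\), and
proved that optimal controllers jump there. For that reason we never assume
that an optimal law has connected support.

\paragraph{Finite approximations.}
Saldi, Y\"uksel and Linder~\cite{SYL} proved that quantized policies are
asymptotically optimal. The closest work to ours is~\cite{Zhu}, which lists
error bounds in higher dimensions among its open directions. The literature
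reviews in~\cite{QSDL,ET} describe recent manuscripts that give explicit upper
bounds on approximation errors for the scalar problem, and algorithms of any
prescribed accuracy. We know those manuscripts only from these descriptions.
We are not aware of an earlier sharp constant, selection rule or level
distribution for the finite-level program, in any dimension.

\paragraph{Quantization.}
For ordinary quantizers, the sharp rate and the limiting point density are due
to Zador, Bucklew and Wise, and Graf and Luschgy; see~\cite{GL}. Constants
involving a Hessian determinant appear in polytope approximation~\cite{Gru}
and in quantization with Bregman divergences~\cite{LB,BP}. Our localization on
cubes follows this tradition. In those results the distortion is given in
advance. Here it is produced by a second controller that is reoptimized for
each \(n\), and its generating function need not be convex.
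Lemma~\ref{lem:sand} and Proposition~\ref{prop:zador} deal with these two
features.

\paragraph{Long vectors.}
Grover and Sahai~\cite{GS} introduced the high-dimensional problem, together
with strategies based on vector quantization and dirty-paper coding. Grover,
Wagner and Sahai~\cite{GWS} improved their lower bound, and Choudhuri and
Mitra~\cite{CM} state that linear control combined with dirty-paper coding is
optimal. These works place no limit on the number of levels, and we claim
nothing new about that case. Their comparison of a rate--distortion bound with
channel capacity is used in Step~3 of Section~\ref{sec:conv}. The additional
idea needed at a finite rate is to couple part of the channel noise to the
quantization error.

\section{Characterization of Best Responses}\label{sec:char}

Assumption~\ref{as} holds throughout this section and the next. We write
\(Q_j\Rightarrow Q\) for weak convergence with bounded second moments.

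\subsection{The Regret of a Level}

\begin{lemma}[Continuity and existence]\label{lem:cont}
The function \(\Psi_Q\) is smooth. If \(Q_j\Rightarrow Q\), then
\(\Psi_{Q_j}\to\Psi_Q\) locally uniformly with all derivatives, and
\(J(Q)\le\liminf J(Q_j)\). The values \(J^\star\) and \(J_n^\star\) are attained.
\end{lemma}

\begin{proof}
The posterior at \(z\) reweights \(Q\) by a decreasing function of
\(|z-y|^2\), so it does not increase the mean of \(|z-y|^2\) (compare
\cite[Lemma~2.1]{ET}). Hence
\begin{equation}\label{eq:m}
|m_Q(z)|\le2|z|+\Bigl(\int|y|^2dQ\Bigr)^{1/2}.
\end{equation}
We may therefore differentiate \(\Psi_Q(y)=\int|y-m_Q(z)|^2\phi(z-y)\,dz\)
under the integral any number of times. The functions \(\phi(z-y)\) and
\(y\phi(z-y)\) are bounded and continuous in \(y\), so \(m_{Q_j}\to m_Q\)
pointwise. Dominated convergence gives the convergence of \(\Psi_{Q_j}\) and
its derivatives.

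Since \(\Psi_{Q_j}\ge0\), inserting a compactly supported cutoff gives
\(\int\Psi_Q\,dQ\le\liminf\int\Psi_{Q_j}dQ_j\). The transport term is also
weakly lower semicontinuous. Finally, a bound on \(J\) bounds the second
moment, and having at most \(n\) atoms is preserved by weak limits. So
minimizing sequences have subsequences converging to minimizers.
\end{proof}

For any \(Q\) with finite second moment, define
\[
V_Q(y)=\frac{|y|^2}2+\frac{\Psi_Q(y)}{2k^2},\qquad
u_Q(x)=\max_y\{x\cdot y-V_Q(y)\},
\]
and define the \emph{regret}
\[
r_Q(x,y)=2\bigl[V_Q(y)+u_Q(x)-x\cdot y\bigr]\ge0 .
\]
The function \(u_Q\) is convex and finite, with \(u_Q(x)\le|x|^2/2\). Against
the second controller \(m_Q\), the cost of moving \(x\) to \(y\) is
\begin{equation}\label{eq:split}
k^2|x-y|^2+\Psi_Q(y)=k^2\bigl(|x|^2-2u_Q(x)\bigr)+k^2r_Q(x,y).
\end{equation}
We call \(y\) a \emph{best response} to \(x\) if \(r_Q(x,y)=0\). In that case
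\(\nabla V_Q(y)=x\).

Let \(y_Q\) minimize \(V_Q\), and put \(b_Q=(2V_Q(y_Q))^{1/2}\ge|y_Q|\). At
\(y=y_Q\) the left side of~\eqref{eq:split} is at most \(k^2(|x|+b_Q)^2\).
So every best response \(y\) to \(x\) satisfies
\begin{equation}\label{eq:growth}
|y|\le2|x|+b_Q,\qquad \Psi_Q(y)\le k^2(|x|+b_Q)^2,
\qquad\text{and also}\quad r_Q(x,y_Q)\le(|x|+b_Q)^2 .
\end{equation}
We have \(b_Q^2\le2\int V_Q\,dQ=\int|y|^2dQ+\mmse(Q)/k^2\). As \(\mmse\le d\),
the numbers \(b_{Q_j}\) are bounded whenever \(Q_j\Rightarrow Q\). If \(Q\)
minimizes either program, then \(J(Q)\le J(\delta_0)\le k^2M^2\), and so
\begin{equation}\label{eq:b}
\int|y|^2dQ\le4M^2,\qquad b_Q^2\le5M^2 .
\end{equation}

\subsection{Regularity}

\begin{lemma}[Smoothness off a closed null set]\label{lem:reg}
Let \(\Omega_Q\) be the set of \(x\) that have a unique best response
\(f_Q(x)\), at which \(D^2V_Q\) is positive definite. Then \(\Omega_Q\) is open
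and has full Lebesgue measure. On it, \(f_Q\) is smooth and injective, and
\(Df_Q=(D^2V_Q\circ f_Q)^{-1}\).
\end{lemma}

\begin{proof}
Every best response to \(x\) is a subgradient of \(u_Q\) at \(x\). It is
therefore unique for almost every \(x\). By Sard's theorem, almost every \(x\)
is also a regular value of \(\nabla V_Q\). For such \(x\), the Hessian of
\(V_Q\) at the best response is nonsingular. It is positive semidefinite by
optimality, so \(x\in\Omega_Q\).

Let \(x\in\Omega_Q\) and \(x'\to x\). The best responses to \(x'\) are bounded
by~\eqref{eq:growth}, and by continuity of \(r_Q\) they converge to
\(f_Q(x)\). Near that point \(D^2V_Q\) is positive definite and \(\nabla V_Q\)
is a diffeomorphism. So \(x'\in\Omega_Q\) for \(x'\) near \(x\), and \(f_Q\) is
a local inverse of \(\nabla V_Q\). Injectivity follows from
\(\nabla V_Q\circ f_Q=\mathrm{id}\).
\end{proof}

Formula~\eqref{eq:omega} now defines \(\omega_Q\) and \(\cC(Q)>0\) for every
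\(Q\), optimal or not.

\subsection{Comparison of the Two Programs}

For a finite set \(S\), write \(r_Q(x,S)=\min_{y\in S}r_Q(x,y)\), and put
\[
L(Q)=k^2\!\int\bigl(|x|^2-2u_Q\bigr)dP,\qquad
\cR_Q(S)=\int r_Q(x,S)\,dP,\qquad \rho_n(Q)=\inf_{|S|\le n}\cR_Q(S).
\]

\begin{lemma}[Comparison]\label{lem:sand}
For every \(Q\),
\[
J^\star\le L(Q)=\min_fJ(f,m_Q),\qquad J_n^\star\le L(Q)+k^2\rho_n(Q).
\]
If \(Q\in\cM\), then \(L(Q)=J^\star\), and \(f_Q\) is the optimal transport map
from \(P\) to \(Q\). For the finite-level minimizers,
\begin{equation}\label{eq:exact}
J_n^\star=L(Q_n^\star)+k^2\rho_n(Q_n^\star),\qquad
\rho_n(Q_n^\star)=\cR_{Q_n^\star}(S_n).
\end{equation}
\end{lemma}

\begin{proof}
For \(f\in L^2(P)\), integrating~\eqref{eq:split} gives
\[
J(f_\#P)\le J(f,m_Q)=L(Q)+k^2\int r_Q(x,f(x))\,dP .
\]
Take \(f=f_Q\), or let \(f(x)\) be a best point of a given set \(S\). This
proves the claims for general \(Q\).

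Now let \(f\) be the map of Fact~\ref{f:bre} from \(P\) to \(Q\), so that the
inequality above is an equality. If \(Q\in\cM\), then \(L(Q)\ge J^\star\)
forces \(L(Q)=J^\star\) and \(f=f_Q\) almost surely. If \(Q=Q_n^\star\), we
get \(J_n^\star\ge L(Q)+k^2\cR_Q(S_n)\ge L(Q)+k^2\rho_n(Q)\ge J_n^\star\).
\end{proof}

\begin{remark}
Every \(Q\in\cM\) is thus the image of \(P\) under a diffeomorphism of
\(\Omega_Q\) onto an open set, and so has a density. On that open set, the
Euler--Lagrange equation \(2k^2(y-f_Q^{-1}(y))+\nabla\Psi_Q(y)=0\) holds
pointwise. For \(d>1\), both statements were left open in \cite[\S6]{Zhu}.
\end{remark}

\section{The Finite-Level Program at High Resolution}\label{sec:high}

\subsection{A bound at every level count}

The first estimate needs no smoothness of \(f_Q\). It will control the jumps
and the tails. It combines the net used by Dudley~\cite{Dud} for convex bodies
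with a dyadic allocation as in Pierce's lemma~\cite{GL}.

\begin{lemma}\label{lem:net}
There is \(C=C(d,\delta)\) with the following property. For every \(Q\), every
positive \(b\ge b_Q\) and every \(n\ge1\), some set \(S\) of at most \(n\)
points satisfies
\[
r_Q(x,S)\le Cb^2(1+|x|/b)^{2+\delta}\,n^{-2/d}\qquad\text{for all }x\in\R^d .
\]
\end{lemma}

\begin{proof}
If \(y,y'\) are best responses to \(x,x'\), then
\begin{equation}\label{eq:minty}
r_Q(x,y')\le r_Q(x,y')+r_Q(x',y)=2(x-x')\cdot(y-y')
\le\tfrac12|(x+y)-(x'+y')|^2 .
\end{equation}
Fix \(i\ge0\). For \(|x|\le2^ib\), the sum \(x+y\) lies in the ball of radius
\(2^{i+2}b\), by~\eqref{eq:growth}. Cover this ball by \(m\ge1\) sets of
diameter at most \(C2^ibm^{-1/d}\). From each set that contains such a sum,
select one sum \(x'+y'\) and keep the level \(y'\). By~\eqref{eq:minty}, these
at most \(m\) levels have regret at most \(C4^ib^2(m+1)^{-2/d}\) on
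\(\{|x|\le2^ib\}\). By~\eqref{eq:growth}, the level \(y_Q\) gives the same
bound with \(m=0\).

Let \(S\) consist of \(y_Q\) and, for each \(i\), the levels selected with
\[
m_i=\lfloor c(n-1)2^{-i\delta d/2}\rfloor,\qquad c=1-2^{-\delta d/2}.
\]
Then \(|S|\le n\) and \(m_i+1\ge\frac c2n2^{-i\delta d/2}\). Hence
\(r_Q(x,S)\le Cb^22^{i(2+\delta)}n^{-2/d}\) for \(|x|\le2^ib\). Take the least
such \(i\).
\end{proof}

\subsection{A Zador theorem for moving regrets}

We use H\"older's inequality in the form
\begin{equation}\label{eq:holder}
\sum_ia_i^\kappa t_i^{-2/d}\ge\Bigl(\sum_ia_i\Bigr)^\kappa
\Bigl(\sum_it_i\Bigr)^{-2/d}\qquad(a_i\ge0,\ t_i>0),
\end{equation}
with equality only when \((a_i)\) is proportional to \((t_i)\).

\begin{proposition}\label{prop:zador}
Let \(Q_j\Rightarrow Q\) and \(n_j\to\infty\).
\begin{enumerate}
\item[(a)] Let \(O\subset\R^d\) be open, and let \(T_j\) be finite sets with
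\(|T_j\cap O|\le n_j\). Then
\[
\liminf_j\,n_j^{2/d}\int_{f_Q^{-1}(O)}r_{Q_j}(x,T_j)\,dP
\ge q_d\,\omega_Q\bigl(f_Q^{-1}(O)\bigr)^\kappa .
\]
\item[(b)] We have \(\cC(Q)<\infty\) and
\(k^2n_j^{2/d}\rho_{n_j}(Q_j)\to\cC(Q)\).
\end{enumerate}
\end{proposition}

\begin{proof}
We drop the subscript \(Q\) and write \(j\) for the subscript \(Q_j\).

\emph{Step 1: the regret on a small cube.}
Fix \(\Lambda>1\). Call a closed cube \(K\subset\Omega\) \emph{flat} if there
are an open ball \(B\supset f(K)\) and a positive definite matrix \(H\) such
that \(\Lambda^{-1}H\prec D^2V\prec\Lambda H\) on \(\overline B\). All
sufficiently small cubes about a point of \(\Omega\) are flat. By Vitali's
covering theorem, every open subset of \(\Omega\) is, up to a null set, a
countable disjoint union of flat cubes.

Let \(K\) be flat, put \(A=H^{-1}\), and let \(O_K\subset B\) be any open
neighbourhood of \(f(K)\). We claim that there is \(c>0\) such that, for all
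large \(j\) and all \(x\in K\),
\begin{align}
r_j(x,y)&\ge c &&(y\notin O_K),\label{eq:far}\\
\Lambda^{-3}|x-\nabla V_j(y)|_A^2\le r_j(x,y)
&\le\Lambda^3|x-\nabla V_j(y)|_A^2 &&(y\in B).\label{eq:near}
\end{align}
By Lemma~\ref{lem:cont} and~\eqref{eq:growth}, \(u_j\to u\) and \(r_j\to r\)
locally uniformly. The limit \(r\) is continuous and positive on the closed
set \(K\times O_K^c\). Large \(y\) are covered by the bound
\(r_j(x,y)\ge|y|^2-2x\cdot y-2V_j(0)\). This proves~\eqref{eq:far}.

In particular, a best response \(y_x\) to \(x\) for \(Q_j\) lies in \(B\). Put
\(v=y-y_x\). Since \(\nabla V_j(y_x)=x\), Taylor's formula gives
\(r_j(x,y)=v^\top H_1v\) and \(\nabla V_j(y)-x=H_2v\). Here \(H_1,H_2\) are
averages of \(D^2V_j\) over a segment in \(B\). For large \(j\) both lie
between \(\Lambda^{-1}H\) and \(\Lambda H\). So \(r_j(x,y)\) is within a factor
\(\Lambda\) of \(|v|_H^2\), and \(|H_2v|_A^2\) is within a factor \(\Lambda^2\)
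of \(|v|_H^2\). This proves~\eqref{eq:near}.

Finally, \(\Lambda^{-1}A\preceq Df\preceq\Lambda A\) on \(K\). Hence the limit
in Fact~\ref{f:zador} for \((K,A)\) is within a factor \(\Lambda\) of
\(q_d\omega(K)^\kappa\).

\emph{Step 2: lower bound.}
Take finitely many disjoint flat cubes \(K_i\subset f^{-1}(O)\) with
\(\omega(K_i)>0\), and let \(A_i\) be their matrices. The compact sets
\(f(K_i)\) are disjoint because \(f\) is injective. So we can take the
neighbourhoods \(O_i=O_{K_i}\) disjoint and contained in \(O\). Let \(c\)
satisfy~\eqref{eq:far} for all these cubes. Choose finite sets \(F_i\) with
\(\min_{z\in F_i}|x-z|_{A_i}^2\le c\) on \(K_i\). By~\eqref{eq:far}
and~\eqref{eq:near}, for large \(j\) and \(x\in K_i\),
\[
r_j(x,T_j)\ge\Lambda^{-3}\min\bigl\{|x-z|_{A_i}^2:
z\in F_i\cup\nabla V_j(T_j\cap O_i)\bigr\}.
\]
Put \(n_{ij}=|T_j\cap O_i|+|F_i|+\lceil\sqrt{n_j}\rceil\). Then
\(n_{ij}\to\infty\) and \(\sum_in_{ij}\le(1+o(1))n_j\). By Fact~\ref{f:zador}
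and~\eqref{eq:holder}, the integral in (a) is at least
\[
(1-o(1))\Lambda^{-4}q_d\sum_i\omega(K_i)^\kappa n_{ij}^{-2/d}
\ge(1-o(1))\Lambda^{-4}q_d\Bigl(\sum_i\omega(K_i)\Bigr)^\kappa n_j^{-2/d}.
\]
Take the limit in \(j\), let the cubes exhaust the open set \(f^{-1}(O)\), and
let \(\Lambda\downarrow1\). This proves (a). The case \(O=\R^d\) gives the
lower bound in (b). Together with Lemma~\ref{lem:net}, it also shows that
\(W:=\omega(\R^d)\) is finite.

\emph{Step 3: upper bound.}
Fix \(\eta\in(0,1)\). Choose finitely many disjoint flat cubes \(K_i\) such
that the complement \(E\) of their union has
\(\int_E(1+|x|)^{2+\delta}dP\le\eta^\kappa\). Cubes with \(\omega(K_i)=0\) are
\(P\)-null and can be discarded. For each \(i\), take
\(\lfloor(1-\eta)n_j\omega(K_i)/W\rfloor\) points that are asymptotically
optimal in Fact~\ref{f:zador} for \((K_i,A_i)\). We may assume they lie in
\(K_i\), by projecting onto this convex set in the norm \(|\cdot|_{A_i}\).

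Replace each point \(z\) by a best response \(y\) to \(z\) for \(Q_j\). Then
\(\nabla V_j(y)=z\), and~\eqref{eq:near} applies to \(y\). Add at most
\(\lfloor\eta n_j\rfloor\) levels from Lemma~\ref{lem:net} for \(Q_j\), with
\(b=1+\sup_jb_j\), and use these on \(E\). There are at most \(n_j\) levels in
total, so
\[
\limsup_jn_j^{2/d}\rho_{n_j}(Q_j)
\le\Lambda^4(1-\eta)^{-2/d}q_dW^\kappa+C\eta ,
\]
where \(C\) does not depend on \(\eta\) or \(\Lambda\). Let \(\eta\downarrow0\)
and \(\Lambda\downarrow1\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:A}}

\begin{proof}[Proof of (iv)]
For \(Q\in\cM\), Lemma~\ref{lem:sand} gives
\(J_n^\star-J^\star\le k^2\rho_n(Q)\). Lemma~\ref{lem:net} with
\(b=\sqrt5M\) then gives the upper bound.

For strict decrease, let \(Q=Q_n^\star\). As \(f_Q\) is injective,
\(f_Q(x)\notin S_n\) for almost every \(x\), so \(\cR_Q(S_n)>0\). By
Lemma~\ref{lem:net}, some finite set has smaller regret. One of its points
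\(y\) must satisfy \(r_Q(x,y)<r_Q(x,S_n)\) with positive probability. Thus
\(\cR_Q(S_n\cup\{y\})<\cR_Q(S_n)\), and Lemma~\ref{lem:sand} gives
\(J_{n+1}^\star<J_n^\star\).
\end{proof}

\begin{proof}[Proof of (i)--(iii)]
\emph{Step 1: the value.}
Put \(\cC^\star=\inf_{\cM}\cC\). Apply Proposition~\ref{prop:zador}(b) to a
constant sequence \(Q\in\cM\), and use Lemma~\ref{lem:sand}. This gives
\(\limsup n^{2/d}(J_n^\star-J^\star)\le\cC^\star<\infty\).

By~\eqref{eq:b}, \((Q_n^\star)\) is tight. Consider any subsequence with
\(Q_n^\star\Rightarrow Q\). Since \(J_n^\star\to J^\star\),
Lemma~\ref{lem:cont} shows that \(Q\in\cM\). By~\eqref{eq:exact},
\[
n^{2/d}(J_n^\star-J^\star)
=n^{2/d}\bigl(L(Q_n^\star)-J^\star\bigr)+k^2n^{2/d}\rho_n(Q_n^\star).
\]
The first term on the right is nonnegative. The second tends to
\(\cC(Q)\ge\cC^\star\). Hence the first tends to zero and
\(\cC^\star=\cC(Q)>0\). Every subsequence has a further subsequence of this
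kind. This proves (i), (iii) and the selection rule in (ii).

\emph{Step 2: the levels.}
Along the same subsequence, put \(\nu_n=\frac1n\sum_{y\in S_n}\delta_y\) and
\(\mu=(f_Q)_\#\omega_Q/\omega_Q(\R^d)\). Let \(E\) be a Borel set with
\(\mu(\partial E)=0\), and pass to a further subsequence with
\(\nu_n(E)\to t\). Fix \(\eta>0\). Apply Proposition~\ref{prop:zador}(a) to
\(S_n\) on the interiors of \(E\) and \(E^c\), with the counts
\(\lceil(t+\eta)n\rceil\) and \(\lceil(1-t+\eta)n\rceil\). Add the two bounds.
Since \(k^2n^{2/d}\cR_{Q_n^\star}(S_n)\to\cC(Q)\), we obtain
\[
1\ge\mu(E)^\kappa(t+\eta)^{-2/d}+(1-\mu(E))^\kappa(1-t+\eta)^{-2/d}.
\]
Let \(\eta\downarrow0\). If \(t\in\{0,1\}\), finiteness forces \(\mu(E)=t\).
Otherwise the equality case of~\eqref{eq:holder} does. So
\(\nu_n(E)\to\mu(E)\), which proves weak convergence.
\end{proof}

\begin{proof}[Proof of (v)]
Let \(d=1\). We first show that \(n\mapsto\rho_n(Q)\) is convex for each
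\(Q\), by the exchange argument for Monge costs~\cite{AST}.

\emph{Step 1: a quadrangle inequality.}
Put \(c(a,b)=\min_y\int_a^br_Q(x,y)\,dP\). Differences of regrets are affine
in \(x\), so the cells of any set of levels are intervals. Hence \(\rho_n(Q)\)
is the infimum of \(\sum_ic(x_{i-1},x_i)\) over
\(-\infty=x_0\le\dots\le x_n=\infty\). For \(a\le a'\le b'\le b\), we claim
\begin{equation}\label{eq:monge}
c(a,b')+c(a',b)\le c(a,b)+c(a',b').
\end{equation}
Let \(y\) and \(y'\) be optimal for \((a,b)\) and \((a',b')\), taking \(y'=y\)
if \((a',b')\) is \(P\)-null. By symmetry suppose \(y'\le y\). The function
\(r_Q(\cdot,y')-r_Q(\cdot,y)\) is nondecreasing and has nonpositive integral
over \((a',b')\). It is therefore nonpositive on \((a,a')\). Using \(y'\) on
\((a,b')\) and \(y\) on \((a',b)\) proves~\eqref{eq:monge}.

\emph{Step 2: convexity.}
Let \((x_i)\) and \((x_i')\) be partitions into \(n-1\) and \(n+1\) intervals.
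Take the least \(i\ge1\) with \(x'_{i+1}\le x_i\). Then
\(x_{i-1}\le x_i'\le x'_{i+1}\le x_i\). The partitions
\[
(x_0,\dots,x_{i-1},x'_{i+1},\dots,x'_{n+1})\quad\text{and}\quad
(x_0',\dots,x_i',x_i,\dots,x_{n-1})
\]
each have \(n\) intervals. By~\eqref{eq:monge}, their total cost is no larger
than that of the original pair. So \(2\rho_n\le\rho_{n-1}+\rho_{n+1}\).

\emph{Step 3: increments.}
Lemma~\ref{lem:sand} gives
\[
k^2(\rho_n-\rho_{n+1})(Q_n^\star)\le J_n^\star-J_{n+1}^\star
\le k^2(\rho_n-\rho_{n+1})(Q_{n+1}^\star).
\]
By (ii) and Proposition~\ref{prop:zador}(b),
\(k^2n^2\rho_{\lfloor tn\rfloor}(Q_n^\star)\to\cC^\star t^{-2}\) for each
\(t>0\). The same holds with \(Q_{n+1}^\star\). By convexity,
\(\rho_n-\rho_{n+1}\) lies between the average decrements over
\([n,(1+\eta)n]\) and \([(1-\eta)n,n]\). So every limit point of
\(n^3(J_n^\star-J_{n+1}^\star)\) lies between
\(\cC^\star(1-(1+\eta)^{-2})/\eta\) and \(\cC^\star((1-\eta)^{-2}-1)/\eta\).
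Let \(\eta\downarrow0\).
\end{proof}

\subsection{The size of the constant}

Part (b) below is the only place where we rely on a recent preprint. For
\(P=\mathcal N(0,\sigma^2)\), Lu and Li \cite[Theorem~1]{LL} give an explicit
threshold \(k_\sigma\in[0,2)\), equal to \(0\) for \(\sigma\le1/2\). For
positive \(k\ge k_\sigma\), they prove that the unique optimal first controller
is \(f(x)=\lambda x\), where \(\lambda\) is the unique root in \((0,1)\) of
\(k^2(1-\lambda)=\lambda(1+\lambda^2\sigma^2)^{-2}\).

\begin{proposition}\label{prop:size}
\leavevmode
\begin{enumerate}
\item[(a)] Under Assumption~\ref{as}, with \(c_d=1+2\sqrt{2d+4}\),
\[
\cC^\star\ge q_d\,\|p\|_{d/(d+1)}^2\,\frac{k^4}{k^2+c_d}.
\]
\item[(b)] If \(d=1\), \(P=\mathcal N(0,\sigma^2)\) and \(k\ge k_\sigma\), then
\(\cC^\star=\frac{\sqrt3\,\pi}2k^2\lambda\sigma^2\), and the limiting
distribution of the levels is \(\mathcal N(0,3\lambda^2\sigma^2)\).
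\item[(c)] For a fixed nondegenerate Gaussian prior on \(\R^d\),
\(\cC^\star\sim q_d\|p\|_{d/(d+2)}\,k^4\) as \(k\to0\).
\end{enumerate}
\end{proposition}

\begin{proof}
Take \(Q\in\cM\) with \(\cC(Q)=\cC^\star\), and drop the subscript \(Q\). With
\(e=y-m(y+N)\), differentiation under the integral gives
\begin{equation}\label{eq:hess}
D^2\Psi(y)=2I_d+\E\bigl[2eN^\top+2Ne^\top+|e|^2(NN^\top-I_d)\bigr].
\end{equation}

(a) Let \(y\) be drawn from \(Q\), and put \(Z=y+N\). Then
\(e=\E[N\mid Z]-N\). Hence \(\E[e\cdot N]\le0\) and
\(\E|e|^4\le16\,\E|N|^4=16d(d+2)\). The variance of \(|N|^2\) is \(2d\).
Taking traces in~\eqref{eq:hess} and using Cauchy--Schwarz gives
\(\int\Delta\Psi\,dQ\le2dc_d\). So
\(h:=d^{-1}\operatorname{tr}((Df)^{-1})\) satisfies \(\int h\,dP\le1+c_d/k^2\).
By the arithmetic--geometric mean inequality, \(\det Df\ge h^{-d}\). H\"older's
inequality now yields
\[
\int p^{\frac d{d+1}}
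\le\Bigl(\int(p/h)^{\frac d{d+2}}\Bigr)^{\frac{d+2}{2d+2}}
\Bigl(\int ph\Bigr)^{\frac d{2d+2}}
\le\Bigl(\omega(\R^d)^\kappa\,(1+c_d/k^2)\Bigr)^{\frac d{2d+2}},
\]
which is (a).

(b) Here \(f'=\lambda\) and \(\|p\|_{1/3}=6\sqrt3\,\pi\sigma^2\). Also,
\(p^{1/3}\) is proportional to the density of \(\mathcal N(0,3\sigma^2)\).

(c) Constants below do not depend on \(k\). At \(y=f(x)\), the
bounds~\eqref{eq:m}, \eqref{eq:growth} and~\eqref{eq:b} give
\(|e|\le C(1+|x|+|N|)\) and \(\E|e|^2\le Ck^2(1+|x|)^2\).
By~\eqref{eq:hess} and Cauchy--Schwarz,
\(\|D^2\Psi(f(x))-2I_d\|\le Ck(1+|x|)^2\). Hence \(Df=k^2(I_d+o(1))\),
uniformly for \(x\in\Omega\) with \(|x|\le k^{-1/4}\).

On a shell \(\Sigma=\{s<|x|\le2s\}\) with \(s\ge1\), injectivity
and~\eqref{eq:growth} give \(\int_\Sigma\det Df\le Cs^d\). By H\"older's
inequality,
\(\omega(\Sigma)\le Cs^{d/(d+2)}(\int_\Sigma p^{d/(d+1)})^{(d+1)/(d+2)}\).
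The sum over \(s=2^ik^{-1/4}\), \(i\ge0\), is smaller than any power of \(k\).
Thus \(\omega(\R^d)^\kappa\sim k^2\|p\|_{d/(d+2)}\).
\end{proof}

\section{The Vector Counterexample at a Fixed Rate}\label{sec:vector}

We now prove Theorem~\ref{thm:B}. Write \(X=\sigma G\) with \(G\sim\gamma\),
and recall that \(\eps=e^{-2R}\). For random vectors we use the inner product
\(\langle A,B\rangle=d^{-1}\E[A\cdot B]\) and its norm \(\|\cdot\|\).

\subsection{The lower bound}\label{sec:conv}

Let \(Y=f(X)\) take at most \(e^{dR}\) values, and let \(Q\) be its law. Put
\(\tau=\|Y\|\) and \(T=1+\tau^2\). Linear estimation gives
\(\mmse(Q)\le d\tau^2/T\). So there is \(t\in[0,\tau]\) with
\(\mmse(Q)=dt^2/(1+t^2)\). We must show that
\begin{equation}\label{eq:goal}
k^2\|\sigma G-Y\|^2+\frac{t^2}{1+t^2}\ge\cJ(R).
\end{equation}
The left side depends only on the law of \((G,Y)\). We may therefore realize
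the channel noise in any way that keeps it independent of \(Y\). We will
correlate it with \(G\).

\medskip\noindent\emph{Step 1: noise aligned with the quantization error.}
There is \(N_0\sim\gamma\), independent of \(Y\), such that
\begin{equation}\label{eq:N0}
\langle G,N_0\rangle\ge\sqrt\eps .
\end{equation}
We use the known device of rescaling Talagrand's inequality; see~\cite{BWO}.
Put \(c=e^R\). For each atom \(y\), let \(\mu_y\) be the law of \(cG\) given
\(Y=y\). Conditionally on \(Y=y\), couple \(cG\) optimally with
\(N_0\sim\gamma\). Then \(N_0\) is independent of \(Y\). Expanding the relative
entropy and using \(I(G;Y)\le dR\), we find
\[
\int\KL(\mu_y\|\gamma)\,dQ(y)=I(G;Y)-dR+\tfrac d2(c^2-1)\le\tfrac d2(c^2-1).
\]
By Fact~\ref{f:tal}, \(\|cG-N_0\|^2\le c^2-1\). This is~\eqref{eq:N0}.

\medskip\noindent\emph{Step 2: the case \(T\eps\ge1\).}
Since \(\langle Y,N_0\rangle=0\), Bessel's inequality gives
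\(\langle G,Y\rangle\le\tau\sqrt{1-\eps}\). Also \(\tau^2\ge(1-\eps)/\eps\).
Hence
\[
\|\sigma G-Y\|^2\ge\sigma^2\eps+\bigl(\tau-\sigma\sqrt{1-\eps}\bigr)^2
\ge\sigma^2\eps+(1-\eps)\bigl(\eps^{-1/2}-\sigma\bigr)_+^2 .
\]
Multiplied by \(k^2\), the last expression is the objective in~\eqref{eq:JR} at
the point \((\eps,0)\). So~\eqref{eq:goal} holds.

\medskip\noindent\emph{Step 3: two constraints when \(T\eps<1\).}
Define nonnegative numbers by
\[
w^2=1+t^2,\quad a^2=T-w^2,\quad \beta=\frac{w^2}T,\quad
s=\frac{t^2\eps}{\beta-\eps},\quad v^2=t^2+s .
\]
Since \(\beta>w^2\eps\), we have \(\eps<\beta\le1\) and \(0\le s<1\). Let
\(N_1\sim\gamma\) be independent of \((G,Y,N_0)\), and put
\[
N=\sqrt s\,N_0+\sqrt{1-s}\,N_1,\quad Z=Y+N,\quad
\widehat N=\E[N\mid Z],\quad\widehat G=\E[G\mid Z].
\]
Then \(N\sim\gamma\) is independent of \(Y\). Because
\(N-\widehat N=\E[Y\mid Z]-Y\), we have
\(\|\widehat N\|^2=1-t^2/w^2=w^{-2}\). Also
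\(\langle\widehat N,Z\rangle=\langle N,Z\rangle=1\). So
\(Z^\perp:=Z-w^2\widehat N\) is orthogonal to \(\widehat N\) and has norm \(a\).
Put
\[
\alpha=\langle\widehat G,Z^\perp\rangle/a,\qquad
\xi=w\langle\widehat G,\widehat N\rangle,\qquad\theta=\|G-\widehat G\|^2,
\]
with \(\alpha=0\) if \(a=0\). Then
\begin{equation}\label{eq:bessel}
\langle G,Z\rangle=a\alpha+w\xi,\qquad\alpha^2+\xi^2\le1-\theta .
\end{equation}

We bound \(\theta\) below in two ways. First,
\(G\to Y+\sqrt sN_0\to Z\) is a Markov chain. By Fact~\ref{f:sh}(b),
\(I(G;Z)\le\frac d2\log(T/(1-s))\). Fact~\ref{f:sh}(a) then gives
\begin{equation}\label{eq:th1}
\theta\ge(1-s)/T .
\end{equation}
Second, \(N_1-\sqrt{1-s}\,N\) is centred and independent of \((Y,N)\). Hence
\(\E[N_1\mid Z]=\sqrt{1-s}\,\widehat N\), and the error of this estimate has
squared norm \(1-(1-s)/w^2=v^2/w^2\). Now
\[
0=\langle G,N_1\rangle=\sqrt{1-s}\,\langle\widehat G,\widehat N\rangle
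+\langle G-\widehat G,\,N_1-\E[N_1\mid Z]\rangle .
\]
By Cauchy--Schwarz,
\begin{equation}\label{eq:th2}
\theta v^2\ge(1-s)\,\xi^2 .
\end{equation}

\medskip\noindent\emph{Step 4: combining the constraints.}
Suppose \(v>0\), and note that \(1-s=w^2-v^2\). The inequality
\[
\alpha^2+\ell\xi^2\le(a^2+\ell v^2)/T
\]
holds at \(\ell=1\) by~\eqref{eq:bessel} and~\eqref{eq:th1}. It holds at
\(\ell=w^2/v^2\) by~\eqref{eq:bessel} and~\eqref{eq:th2}. Both sides are affine
in \(\ell\), so it also holds at the intermediate value \(\ell=w/v\).
Cauchy--Schwarz gives
\[
\langle G,Z\rangle\le\sqrt{a^2+wv}\,\sqrt{\alpha^2+\tfrac wv\xi^2}
\le\frac{a^2+wv}{\sqrt T}=a\sqrt{1-\beta}+v\sqrt\beta .
\]
If \(v=0\), then \(\xi=0\) by~\eqref{eq:th2}, and the case \(\ell=1\) gives the
same final bound.

By~\eqref{eq:N0}, \(\langle G,Z\rangle\ge\langle G,Y\rangle+\sqrt{s\eps}\). Our
choice of \(s\) makes \(v\sqrt\beta-\sqrt{s\eps}=t\sqrt{\beta-\eps}\).
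Therefore \(\langle G,Y\rangle\le a\sqrt{1-\beta}+t\sqrt{\beta-\eps}\). Since
\(\tau^2=a^2+t^2\), this means that
\begin{equation}\label{eq:three}
\|\sigma G-Y\|^2\ge\sigma^2\eps+\bigl(a-\sigma\sqrt{1-\beta}\bigr)^2
+\bigl(t-\sigma\sqrt{\beta-\eps}\bigr)^2 .
\end{equation}
Finally, \(a^2=(1-\beta)(1+t^2)/\beta\), so~\eqref{eq:three}
implies~\eqref{eq:goal}. This proves the lower bound in
Theorem~\ref{thm:B}.\qed

\subsection{A two-layer constellation}

The matching law is a sum of two random codebooks. The second controller
decodes the first and estimates the second linearly. The
formulation~\eqref{eq:var} lets us give all levels equal mass and bound the two
costs separately.

Fix \(\beta\in[\eps,1]\), \(t\ge0\) and \(a>\sqrt{(1-\beta)(1+t^2)/\beta}\).
Draw independent standard Gaussian vectors \(U_i\),
\(i\le\lfloor\beta^{-d/2}\rfloor\), and \(U'_i\),
\(i\le\lfloor(\beta/\eps)^{d/2}\rfloor\). Let \(\iota,\iota'\) be independent
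uniform indices. Given the codebooks, let \(Q\) be the law of
\[
Y=aU_\iota+tU'_{\iota'} .
\]
It has at most \(\lfloor e^{dR}\rfloor\) atoms. We bound \(\E J(Q)\), where the
expectation is over the codebooks.

\medskip\noindent\emph{Step 1: transport.}
We use the standard soft-covering estimate; see~\cite{Cuff}. Let
\(\eta\in(0,1]\), take a Gaussian codebook \((U_i)\) of size
\(m=\lfloor\eta^{-d/2}\rfloor\), and let \(G'\sim\gamma\) be independent of
everything else. Let \(\mu\) be the conditional law of
\(\sqrt{1-\eta}\,U_\iota+\sqrt\eta\,G'\). Its density is
\(\frac1m\sum_i\psi(\cdot\mid U_i)\), where \(\psi\) is a Gaussian kernel with
\(\E\psi(x\mid U_i)=\phi(x)\). Put
\(G_1=\sqrt{1-\eta}\,U_1+\sqrt\eta\,G'\). Symmetry and Jensen's inequality over
\(U_2,\dots,U_m\) give
\[
\E\KL(\mu\|\gamma)\le\E\log(1+e^{\Xi}/m),\qquad
\Xi=\log\frac{\psi(G_1\mid U_1)}{\phi(G_1)} .
\]
The variable \(\Xi\) is a sum of \(d\) independent terms. It has mean
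\(\frac d2\log(1/\eta)\le\log(2m)\) and variance \(O(d)\). So the right side is
at most \(\log3+\E|\Xi-\E\Xi|=O(\sqrt d)\). By Fact~\ref{f:tal},
\(\E W_2^2(\mu,\gamma)=o(d)\).

Apply this to the first codebook with \(\eta=\beta\) and to the second with
\(\eta=\eps/\beta\). Call the resulting laws \(\mu_1\) and \(\mu_2\). By the
triangle inequality, the conditional law of
\[
\widetilde G=\sqrt{1-\beta}\,U_\iota+\sqrt{\beta-\eps}\,U'_{\iota'}+\sqrt\eps\,G'
\]
is within \(W_2(\mu_1,\gamma)+\sqrt\beta\,W_2(\mu_2,\gamma)\) of \(\gamma\).
Hence
\[
d^{-1}\E W_2^2(P,Q)\le\|\sigma\widetilde G-Y\|^2+o(1).
\]
Here the norm includes the average over codebooks, so its square equals the
right side of~\eqref{eq:three}.

\medskip\noindent\emph{Step 2: estimation.}
Let \(N\sim\gamma\) be independent of the codebooks and indices. Then
\(Z=Y+N=aU_\iota+N'\), where \(N'=tU'_{\iota'}+N\). After averaging over the
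second codebook, \(N'\) has law \(\mathcal N(0,(1+t^2)I_d)\) and is independent
of the first codebook and of \(\iota\). Our choice of \(a\) gives
\(\frac12\log(1/\beta)<\frac12\log(1+a^2/(1+t^2))\). By Fact~\ref{f:sh}(c), the
codeword \(a\widehat U\) nearest to \(Z\) is \(aU_\iota\) with probability
\(1-o(1)\).

Use the estimate \(g(Z)=Z-(Z-a\widehat U)/(1+t^2)\). When decoding succeeds,
its error equals \(N'/(1+t^2)-N\), a vector with mean square \(dt^2/(1+t^2)\).
In all cases \(|Z-a\widehat U|\le|N'|\), so the error is at most \(|N|+|N'|\)
in norm. This bound has fourth moment \(O(d^2)\). By Cauchy--Schwarz, decoding
failures contribute \(o(d)\). Thus \(d^{-1}\E\mmse(Q)\le t^2/(1+t^2)+o(1)\).

\medskip\noindent\emph{Conclusion.}
We have \(J^\star_{\lfloor e^{dR}\rfloor}\le\E J(Q)\). Add the two estimates
and let \(d\to\infty\). Taking the infimum over \(a\) produces the positive
part in~\eqref{eq:JR}. Minimizing over \((\beta,t)\) then gives
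\(\limsup_dd^{-1}J^\star_{\lfloor e^{dR}\rfloor}\le\cJ(R)\). This completes the
proof of Theorem~\ref{thm:B}.\qed

\section{Conclusion}\label{sec:concl}

The finite-level Witsenhausen program obeys analogues of both basic limit
theorems of quantization. In fixed dimension, under Assumption~\ref{as}, its
excess cost follows a Zador law in which the Jacobian of an optimal controller
supplies the local metric. For isotropic Gaussian priors at a fixed rate, its
value per coordinate tends to the explicit function~\eqref{eq:JR}.

Several questions remain.
\begin{itemize}
\item \emph{The constant in the nonlinear regime.} In general \(\cC^\star\) is
expressed through an optimal controller. We have evaluated it only in the
cases of Proposition~\ref{prop:size}(b) and (c).
\item \emph{Higher-order terms.} We have not bounded the remainder in
Theorem~\ref{thm:A}(i), or found the rate of convergence in
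Theorem~\ref{thm:B}.
\item \emph{Algorithms.} Both theorems concern global minimizers. We do not
know whether the Lloyd iteration of~\cite{Zhu} attains the constant
\(\cC^\star\).
\end{itemize}

\end{document}
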